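# Exponentiated Gradient as One Pass of Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the worst-case loss bounds of Kivinen and Warmuth for the EG$^\pm$ algorithm, with their constants. A run of the algorithm is one pass of coordinate descent on a nonnegative function that has one variable per trial. The slope in the current variable is the prediction error, so Taylor's theorem bounds the total loss by a multiple of the initial value of the function. The bounds are proved for a constant learning rate, as in the journal version of their paper. The conference version divides the rate by the squared norm of the current instance. We show that this statement is false for noisy data, and that it becomes true when the comparison loss is normalized in the same way.

## 1 Introduction

This paper aims to prove the main theorem of Kivinen and Warmuth [KW95, Theorem 2] by one second-derivative estimate. The theorem compares the total squared error of the on-line algorithm EG$^\pm$ with that of any fixed linear predictor of bounded $L_1$ norm. The number of input variables enters only through its logarithm.

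The original proof follows the relative entropy between the comparison vector and the weights of the algorithm. On noisy data this quantity can go up as well as down, so the two losses must be balanced against its change by carefully chosen coefficients. Later treatments first bound the regret for linear losses and then convert to the square loss [CBL06, GY11, Ora19]. We use a potential that never goes up and that pays for the whole loss of the algorithm at every trial. The loss of the comparison vector enters only through the initial value, and no balancing or conversion step remains. The complete argument is in Sections 5.1 and 5.2.

One correction to the statement is necessary. The learning rates printed in [KW95] contain the factor $1/\|\mathbf{x}_t\|_\infty^2$, where $\mathbf{x}_t$ is the current instance. With these rates, both bounds of the theorem fail on a sequence of six trials. We therefore prove the theorem with the factor $1/X^2$, where $X$ bounds the norms of all instances, as in the journal version [KW97, Theorem 5.11]. Section 5.4 gives the counterexample and proves corrected bounds for the printed rates. These agree with the printed bounds when the comparison vector has zero loss or all instances have norm $X$.

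## 2 Framework of analysis

Fix a *trial sequence* $S=((\mathbf{x}_1,y_1),\ldots,(\mathbf{x}_\ell,y_\ell))$ of instances $\mathbf{x}_t\in\mathbf{R}^N$ and outcomes $y_t\in\mathbf{R}$. An on-line algorithm $A$ announces a prediction $\hat y_t$ after seeing $\mathbf{x}_t$ and before seeing $y_t$. The losses of $A$ and of a *comparison vector* $\mathbf{u}\in\mathbf{R}^N$ are

$$\mathrm{Loss}(A,S)=\sum_{t=1}^{\ell}(y_t-\hat y_t)^2,\qquad \mathrm{Loss}(\mathbf{u},S)=\sum_{t=1}^{\ell}(y_t-\mathbf{u}\cdot\mathbf{x}_t)^2 .$$

Throughout, $U$ and $X$ are positive constants. The outcomes are unrestricted.

Bounds relating these two losses were proved for gradient descent by Cesa-Bianchi, Long and Warmuth [CBLW96]. For exponentiated updates, Cesa-Bianchi [Ces99] treats more general loss functions, and Gerchinovitz and Yu [GY11] treat adaptive learning rates.

## 3 The algorithm

Let $\mathbf{v}$ range over the $2N$ vectors in $\mathbf{R}^N$ that have one component equal to $\pm U$ and the others zero. The numbers $\mathbf{v}\cdot\mathbf{x}_t$ are the components of the doubled instance $(U\mathbf{x}_t,-U\mathbf{x}_t)$ of [KW95]. The EG$^\pm$ algorithm keeps a probability distribution $w_t$ on these vectors, with $w_1$ uniform unless stated otherwise. Given learning rates $\eta_t>0$, it predicts and updates by

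$$\hat y_t=\sum_{\mathbf{v}}w_t(\mathbf{v})\,\mathbf{v}\cdot\mathbf{x}_t,\qquad w_{t+1}(\mathbf{v})\propto w_t(\mathbf{v})\,e^{a_t\mathbf{v}\cdot\mathbf{x}_t},\qquad a_t=2\eta_t(y_t-\hat y_t).$$

To unroll the update, define for $\mathbf{b}\in\mathbf{R}^\ell$

$$\boldsymbol\theta(\mathbf{b})=\sum_{t=1}^{\ell}b_t\mathbf{x}_t,\qquad Z(\mathbf{b})=\sum_{\mathbf{v}}e^{\mathbf{v}\cdot\boldsymbol\theta(\mathbf{b})},$$

and let $\mathbf{b}^{(t)}=(a_1,\ldots,a_{t-1},0,\ldots,0)$. Thus trial $t$ moves the $t$th coordinate from $0$ to $a_t$. At the point $\mathbf{b}^{(t)}$ we have $w_t(\mathbf{v})=e^{\mathbf{v}\cdot\boldsymbol\theta}/Z$, and therefore

$$\hat y_t=\frac1Z\,\frac{\partial Z}{\partial b_t}\qquad\text{at }\mathbf{b}=\mathbf{b}^{(t)} . \tag{1}$$

## 4 Motivating the potential

The step $a_t$ is a coordinate descent step for any function whose slope in $b_t$ at $\mathbf{b}^{(t)}$ is $\hat y_t-y_t$. By (1), the function $\ln Z-\mathbf{u}\cdot\boldsymbol\theta$ has slope $\hat y_t-\mathbf{u}\cdot\mathbf{x}_t$ there. Up to an additive constant, this function is the relative entropy used in [KW95]. We supply the missing slope $\mathbf{u}\cdot\mathbf{x}_t-y_t$ by adding a nonnegative parabola in $b_t$. Since $b_t$ stays at zero until trial $t$, the parabola needs the right slope only at zero. Its curvature $c$ is free, and will determine the learning rate.

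These ideas have precedents. Shalev-Shwartz and Singer [SS07] view on-line learning as incremental ascent of a dual objective, and in their language our potential is a duality gap. Shalev-Shwartz and Zhang [SZ13] use dual coordinate steps of the same form for ridge regression. The parabolas play the role of the extra coordinate per example with which Freund and Schapire [FS99] absorb noise. The potential $\ln Z$ is standard in prediction with expert advice [CBL06], and bounding its second derivative is the usual way to prove Hoeffding's lemma [Hoe63]. Our contribution is to combine them so that the bounds for EG$^\pm$, with their exact rates and constants, follow from one application of Taylor's theorem per trial.

## 5 Worst-case loss bounds

### 5.1 The basic proof method

We use the familiar estimate for a coordinate descent step (see, e.g., [Nes12]). If $f:\mathbf{R}\to\mathbf{R}$ satisfies $f''\le 1/(2\eta)$ everywhere, Taylor's theorem gives $f(a)\le f(0)+af'(0)+a^2/(4\eta)$. Hence

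$$f(a)\le f(0)-\eta f'(0)^2\qquad\text{for } a=-2\eta f'(0). \tag{2}$$

### 5.2 Upper bounds for EG$^\pm$

**Theorem 1 (Kivinen and Warmuth)** *Suppose that $\|\mathbf{x}_t\|_\infty\le X$ for all $t$ and that $\|\mathbf{u}\|_1\le U$. With the constant learning rate $\eta=1/(3U^2X^2)$,*

$$\mathrm{Loss}(\mathrm{EG}^\pm,S)\le 3\left(\mathrm{Loss}(\mathbf{u},S)+U^2X^2\ln 2N\right). \tag{3}$$

*If also $\mathrm{Loss}(\mathbf{u},S)\le K$, then with the constant learning rate*

$$\eta=\frac1{X^2}\cdot\frac{X\sqrt{\ln 2N}}{U\sqrt{2K}+2U^2X\sqrt{\ln 2N}} \tag{4}$$

*we have*

$$\mathrm{Loss}(\mathrm{EG}^\pm,S)\le \mathrm{Loss}(\mathbf{u},S)+2UX\sqrt{2K\ln 2N}+2U^2X^2\ln 2N. \tag{5}$$

Both bounds are cases of one inequality.

**Lemma 2** *Under the same norm bounds, let $c>0$ and $\eta=1/(2(U^2X^2+c))$. Then*

$$\mathrm{Loss}(\mathrm{EG}^\pm,S)\le (U^2X^2+c)\left(2\ln 2N+\frac{\mathrm{Loss}(\mathbf{u},S)}{c}\right). \tag{6}$$

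*If $\mathrm{Loss}(\mathbf{u},S)=0$, this also holds for $c=0$ with the fraction omitted.*

**Proof** Let

$$F(\mathbf{b})=\ln Z(\mathbf{b})-\mathbf{u}\cdot\boldsymbol\theta(\mathbf{b})+\frac1{2c}\sum_{t=1}^{\ell}(\mathbf{u}\cdot\mathbf{x}_t-y_t+cb_t)^2 .$$

(If $c=0$, omit the sum and recall that $\mathbf{u}\cdot\mathbf{x}_t=y_t$.) We have $F\ge0$, because

$$\mathbf{u}\cdot\boldsymbol\theta\le U\|\boldsymbol\theta\|_\infty=\max_{\mathbf{v}}\mathbf{v}\cdot\boldsymbol\theta\le\ln Z .$$

Let primes denote derivatives in $b_t$. Then $Z''=\sum_{\mathbf{v}}(\mathbf{v}\cdot\mathbf{x}_t)^2e^{\mathbf{v}\cdot\boldsymbol\theta}\le U^2X^2Z$, so

$$F'=\frac{Z'}{Z}-y_t+cb_t,\qquad F''=\frac{Z''}{Z}-\Big(\frac{Z'}{Z}\Big)^2+c\le U^2X^2+c=\frac1{2\eta}.$$

At $\mathbf{b}^{(t)}$ we have $b_t=0$, and so $F'=\hat y_t-y_t$ by (1). The algorithm's step is therefore $a_t=-2\eta F'$, and (2) gives

$$F(\mathbf{b}^{(t+1)})\le F(\mathbf{b}^{(t)})-\eta\,(y_t-\hat y_t)^2 .$$

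Since $F\ge 0$, summing over $t$ yields

$$\eta\,\mathrm{Loss}(\mathrm{EG}^\pm,S)\le F(\mathbf{0})=\ln 2N+\frac{\mathrm{Loss}(\mathbf{u},S)}{2c},$$

which is (6). □

**Proof of Theorem 1** For $c=U^2X^2/2$, the rate is $1/(3U^2X^2)$ and (6) is (3). For $c=UX\sqrt{K/(2\ln 2N)}$, the rate is (4) and the right-hand side of (6) is

$$\mathrm{Loss}(\mathbf{u},S)+2U^2X^2\ln 2N+2c\ln 2N+\frac{U^2X^2\,\mathrm{Loss}(\mathbf{u},S)}{c}.$$

The last two terms are each at most $UX\sqrt{2K\ln 2N}$, and both are absent if $K=0$. This gives (5). □

### 5.3 Other start vectors

Kivinen and Warmuth also mention sharper bounds in which a relative entropy replaces $\ln 2N$. The same proof gives them. Let $w_1$ be any positive distribution, let $q$ be any distribution with $\sum_{\mathbf{v}}q(\mathbf{v})\mathbf{v}=\mathbf{u}$, and put $d=\sum_{\mathbf{v}}q(\mathbf{v})\ln(q(\mathbf{v})/w_1(\mathbf{v}))$. Redefine

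$$Z=e^{d}\sum_{\mathbf{v}}w_1(\mathbf{v})e^{\mathbf{v}\cdot\boldsymbol\theta}.$$

Equation (1) and the bound $Z''\le U^2X^2Z$ still hold. So does $F\ge0$, since concavity of the logarithm gives

$$\ln Z\ge d+\sum_{\mathbf{v}:\,q(\mathbf{v})>0}q(\mathbf{v})\ln\frac{w_1(\mathbf{v})e^{\mathbf{v}\cdot\boldsymbol\theta}}{q(\mathbf{v})}=\mathbf{u}\cdot\boldsymbol\theta .$$

Now $\ln Z(\mathbf{0})=d$, so (6) holds with $d$ in place of $\ln 2N$.

### 5.4 Upper and lower bounds for variable learning rates

Assume that the instances are nonzero, and let $\rho_t=X/\|\mathbf{x}_t\|_\infty\ge1$. The rates printed in [KW95, Theorem 2] are $\eta_t=\rho_t^2\eta$, where $\eta$ is one of the two rates of Theorem 1. Let $S^*$ be the sequence of rescaled trials $(\rho_t\mathbf{x}_t,\rho_ty_t)$. Losses normalized in this way were used for gradient descent in [CBLW96].

**Theorem 3** *Let* EG$^\pm$ *use the rates $\eta_t=\rho_t^2\eta$.*

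*(a) The bounds (3) and (5) hold if $\mathrm{Loss}(\mathbf{u},S)$ is replaced by $\mathrm{Loss}(\mathbf{u},S^*)$, both in the bounds and in the condition on $K$. In particular, they hold unchanged if $\mathrm{Loss}(\mathbf{u},S)=0$ or if $\|\mathbf{x}_t\|_\infty=X$ for all $t$.*

*(b) For every $N$, $U$, $X$ and $K>0$, and either choice of $\eta$, the value $\mathrm{Loss}(\mathrm{EG}^\pm,S)$ is unbounded over the sequences with $0<\|\mathbf{x}_t\|_\infty\le X$ and $\mathrm{Loss}(\mathbf{0},S)=K$. Hence (3) and (5) can both fail without the replacement.*

**Proof** (a) Compare the run on $S$ with the run on $S^*$ at the constant rate $\eta$. If their weights agree before trial $t$, the second run predicts $\rho_t\hat y_t$, and both updates have the exponent $2\eta\rho_t^2(y_t-\hat y_t)\,\mathbf{v}\cdot\mathbf{x}_t$. By induction the weights always agree. At each trial the second run loses $\rho_t^2\ge1$ times as much as the first. Now apply Theorem 1 to $S^*$.

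(b) Let $\mathbf{x}=(X,\ldots,X)$ and $0<\epsilon\le1$. Let $S$ consist of the trial $(\epsilon\mathbf{x},\sqrt K)$ followed by $m$ copies of $(\mathbf{x},0)$, so that $\mathrm{Loss}(\mathbf{0},S)=K$. Throughout the run, the components of $U\boldsymbol\theta$ have a common value $\tau$, and the prediction on $\mathbf{x}$ is $UX\tanh\tau$. The first trial costs $K$ and sets $\tau=2\eta UX\sqrt K/\epsilon$. Each later trial lowers $\tau$ by at most $2\eta U^2X^2$. For fixed $m$, the total loss therefore tends to $K+mU^2X^2$ as $\epsilon\to0$, and $m$ is arbitrary. □

For a numerical example, take $N=U=X=K=1$, $\epsilon=1/10$ and $m=5$. Both values of $\eta$ exceed $1/4$, so $\tau\ge 20\eta-8\eta>3$ at the last five predictions. The loss exceeds $1+5\tanh^2 3>5.9$. For $\mathbf{u}=\mathbf{0}$, the right-hand sides of (3) and (5) are below $5.1$ and $4.8$.

The faulty step in [KW95] is the second inequality of their display (19). It enlarges the factor in front of a difference of relative entropies, and that difference can be negative. With a constant rate the step is not needed.

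## 6 Comparison of the proofs

### 6.1 The relative entropy proof

The proof in [KW95] seeks a per-trial inequality with two undetermined coefficients. It bounds an exponential by a chord, maximizes over the prediction of the comparison vector, quotes the two-point case of Hoeffding's lemma, and minimizes a quadratic in the learning rate. After summing, it represents $\mathbf{u}$ as a distribution on $2N$ points, and it treats $K=0$ by a limit. In Section 5.2 these steps are replaced by the check that $F\ge0$ and the computation of $F'$ and $F''$.

### 6.2 The proof through linear regret

The shortest earlier route we know goes through the regret of exponential weights for linear losses [CBL06, HEK18, Ora19]. Write $e_t=y_t-\hat y_t$, $r_t=y_t-\mathbf{u}\cdot\mathbf{x}_t$ and $\alpha=2\eta U^2X^2$. One first proves Hoeffding's lemma or the strong convexity of negative entropy. A potential argument then gives

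$$\sum_t 2e_t(e_t-r_t)\le\frac{\ln 2N}{\eta}+\alpha\sum_t e_t^2 .$$

The errors of the algorithm occur on both sides, so a third stage must extract its loss. The usual tangent bound $e_t^2-r_t^2\le 2e_t(e_t-r_t)$ is too weak for this. It gives $9U^2X^2\ln 2N$ where (3) has $3U^2X^2\ln 2N$, and it gives nothing at the rate (4) with $K=0$. The full constants are recovered by using the weighted inequality $2e_tr_t\le(1-\alpha)e_t^2+r_t^2/(1-\alpha)$ instead.

Lemma 2 applies the derivative calculation of the first stage directly to the potential, so neither a moment inequality nor a regret bound has to be formulated. The third stage disappears, because the decrease of $F$ already bounds the loss. All that remains of the weighted inequality is that the squares in $F$ are nonnegative. The two proofs rest on the same estimate of $(\ln Z)''$, and the saving lies in the steps from that estimate to the theorem.

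## 7 Conclusion

The proof rests on three observations.

1. When the potential is a function of the steps $a_t$, each trial changes one previously unused variable.
2. A parabola in that variable makes the slope equal to the prediction error, even on noisy data.
3. The curvature $U^2X^2+c$ determines the learning rate, and the loss bound is twice the product of this curvature and the initial potential.

The second observation uses the form of the square loss. It would be interesting to know for which other losses an equally simple correction term gives the best known constants.
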